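\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lr}{\leftrightarrow}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\title{Hidden Links in Decompositions of Graphical Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The potential and harmonic components of a finite graphical game may link players who do not interact in the game itself. \citet{ACFa} showed that such hidden links stay within the groups on which the utilities separate. We replace this inclusion by a characterization. For the classical decomposition, and for its versions with product weights, we determine exactly which triples of interaction structures occur for a game and its two components. For graphs, they are the unions of copies of six motifs on at most three players. We then prove that, with at least three players, product weights are the only positive weights for which the inclusion holds for all games. Finally, for weights induced by a distribution on strategy profiles, we show that hidden links decay exponentially with distance when the Dobrushin coefficient is below one, and that this threshold cannot be raised.
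\end{abstract}

\section{Introduction}

A graphical game \citep{KLS} comes with a graph that records whose actions enter each player's utility. The graph gives a compact description of a large game, and it constrains the game's structure. For instance, the potential of a graphical potential game is a sum of functions on cliques \citep{BT}. An arbitrary finite game is the sum of a non-strategic, a potential and a harmonic game \citep{CMOP}, and it is natural to ask what becomes of the graph in this decomposition.

The main theorem of \citet{ACFa} gives an upper bound. If each utility is a sum of terms, each depending on a group of players, then both strategic components are graphical on the graph $\mc G^{\mc S}$ in which every group is made a clique. In \citet[Theorem~4]{ACFb} the same authors formulate the bound for directed hypergraphs; see also \citet{ACF24} for their theory of separability. This is the closest result to ours that we know. It does not say which structures within the bound occur, or how the two components constrain each other. Moreover, it concerns one decomposition, whereas \citet{APSV} showed that a family of weighted decompositions is needed to accommodate duplicated actions and rescaled payoffs.

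In this paper we address both points. Our main result, Theorem~\ref{thm:main}, lists all the triples of hypergraphs that occur as the interaction structures of a game and its two components. It holds for the classical decomposition and for every decomposition with product weights. The earlier bounds follow, and are equalities for almost every game that separates on the given groups (Corollary~\ref{cor:bound}). For graphs, the list is generated by six motifs on two or three players (Theorem~\ref{thm:motifs}). Every valid relation among the three minimal graphs is therefore a consequence of one table.

We then consider arbitrary positive weights, including all those of \citet{APSV}. Theorem~\ref{thm:rigid} shows that, with at least three players, the bound holds for all games if and only if the weights are of product form. Otherwise, some game with at most one link has a potential component that joins different connected components of its graph. A quantitative form of the bound survives for weights induced by a distribution on profiles. If the Dobrushin coefficient $\alpha$ of the distribution is less than one, the strength of hidden links decays exponentially, with constants that do not involve the number of players (Theorem~\ref{thm:decay}). The case $\alpha=0$ gives back the inclusion in $\mc G^{\mc S}$, and no uniform decay holds under any bound on $\alpha$ larger than one (Proposition~\ref{prop:sharp}).

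Two of our tools are classical. The first is the expansion of a function in a product basis \citep{Hoe}. Related expansions and projection formulas for games appear in \citet{San}, \citet{Zha} and \citet{HR}, and \citet[Lemma~1]{Lin} record the pairwise case. We claim no novelty for the coefficient equation \eqref{eq:coeff} below. The second is the oscillation estimate of \citet{Dob}, in the form used for Glauber dynamics by \citet{Wu}; \citet{CRMC} use a similar estimate to study locality in multi-agent reinforcement learning. We prove the versions that we need.

\section{Graphical games and weighted decompositions}

\subsection{Graph-theoretic notation}

We follow the notation of \citet{ACFa}. Graphs $\mc G=(\mc V,\mc E)$ are directed and have no loops, and $\mc N_i$ is the set of out-neighbours of $i$. We write $i\to j$ for a link and $i\lr j$ for two opposite links. A \emph{clique} has all links in both directions, and a \emph{triangle} is a clique on three nodes.

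A \emph{splitting} $\mc S$ of $\mc G$ covers each $\mc N_i$ by subsets $S_i^1,\dots,S_i^{k_i}$, with $k_i\ge1$ and the empty set allowed. Its \emph{groups} are the sets $T_e=\{i\}\cup S_i^q$, indexed by $e=(i,q)$. The graph $\mc G^{\mc S}$ is the union of the cliques on the groups. Covering by singletons gives the symmetrization $\mc G^{\lr}$. Covering each $\mc N_i$ by itself gives a graph denoted by $\mc G^{\triangle}$.

\subsection{Graphical games and their interactions}

Fix a finite set $\mc V$ of at least two players and finite action sets $\mc A_i$ with $|\mc A_i|\ge2$. Let $\mc X=\prod_i\mc A_i$, and write $x\sim_i y$ if $x_{-i}=y_{-i}$. A game is a family $u=(u_i)_{i\in\mc V}$ of real functions on $\mc X$. It is \emph{non-strategic} if no $u_i$ depends on $x_i$. Games that differ by a non-strategic game are \emph{strategically equivalent}. We call $u$ \emph{$\mc S$-separable} if
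\begin{equation}\label{eq:sep}
u_i=u_i^0+\sum_{q=1}^{k_i}f_{(i,q)}\qquad(i\in\mc V),
\end{equation}
where $u_i^0$ does not depend on $x_i$ and $f_e$ depends only on the actions in $T_e$.

For $f:\mc X\to\R$ and a nonempty $S\subseteq\mc V$, put
\[
\Delta_Sf(x,y)=\sum_{T\subseteq S}(-1)^{|T|}f(y_T,x_{-T}),\qquad
\delta_S(f)=\max_{x,y}|\Delta_Sf(x,y)|.
\]
We abbreviate $\delta_{\{j\}}$ and $\delta_{\{j,k\}}$ to $\delta_j$ and $\delta_{jk}$. The \emph{interaction structure} of $u$ is
\[
\mc F(u)=\{(i,S):\ i\in S\subseteq\mc V,\ |S|\ge2,\ \delta_S(u_i)>0\}.
\]
It is invariant under strategic equivalence.

Choose a basis $\chi_{i,0},\dots,\chi_{i,|\mc A_i|-1}$ of each $\R^{\mc A_i}$, with $\chi_{i,0}=1$. The products $\chi_m(x)=\prod_i\chi_{i,m_i}(x_i)$ form a basis of $\R^{\mc X}$. Write $f=\sum_m\hat f(m)\chi_m$ and $\supp m=\{i:m_i\ne0\}$.

\begin{lem}\label{lem:basis}
We have $\delta_S(f)>0$ if and only if $\hat f(m)\ne0$ for some $m$ with $\supp m\supseteq S$.
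\end{lem}

\begin{proof}
The function
\[
\Delta_S\chi_m(x,y)=\prod_{i\in S}\bigl(\chi_{i,m_i}(x_i)-\chi_{i,m_i}(y_i)\bigr)\prod_{i\notin S}\chi_{i,m_i}(x_i)
\]
vanishes unless $\supp m\supseteq S$. For each $i$, the differences $\chi_{i,s}(x_i)-\chi_{i,s}(y_i)$ with $s\ne0$ are linearly independent. Hence the functions $\Delta_S\chi_m$ with $\supp m\supseteq S$ are linearly independent.
\end{proof}

Deleting from each $u_i$ the terms with $m_i=0$ gives a strategically equivalent game. By Lemma~\ref{lem:basis}, the new utility of $i$ depends on $x_j$, $j\ne i$, exactly when $\delta_{ij}(u_i)>0$. So the minimal graph $\mc G_{[u]}$ of the equivalence class, introduced by \citet{ACFa}, has the link $i\to j$ exactly when $(i,\{i,j\})\in\mc F(u)$. Likewise, $u$ is $\mc S$-separable exactly when every $(i,S)\in\mc F(u)$ has $S\subseteq T_{(i,q)}$ for some $q$. Thus $\mc F(u)$ encodes the minimal directed hypergraph of \citet{ACFb}.

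\subsection{Weighted decompositions}

A choice of \emph{weights} $(c,\gamma)$ consists of a conductance $c(x,y)=c(y,x)>0$ for each pair of profiles that differ in exactly one entry, and a positive function $\gamma_i(x_{-i})$ for each player. We call such pairs of profiles \emph{edges}. Define
\[
L_if(x)=\sum_{y\sim_i x,\ y\ne x}c(x,y)\bigl(f(x)-f(y)\bigr),\qquad L=\sum_iL_i .
\]
A game is \emph{potential} if there is a function $\phi$ such that, for every $i$, $\gamma_iu_i-\phi$ does not depend on $x_i$. It is \emph{harmonic} if $\sum_iL_i(\gamma_iu_i)=0$.

The operator $L$ is the Laplacian of a connected graph. Its kernel consists of the constants and its range of the functions with sum zero. For every game $u$, the equation
\begin{equation}\label{eq:poisson}
L\phi=\sum_iL_i(\gamma_iu_i)
\end{equation}
therefore determines $\phi$ up to a constant, which we fix by $\sum_x\phi(x)=0$. The potential and harmonic components of $u$ are
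\[
(u_{\mc P})_i=\phi/\gamma_i,\qquad u_{\mc H}=u-u_{\mc P}.
\]
Up to strategic equivalence, this is the only way to write $u$ as a potential game plus a harmonic game. We put $\mc G_{\mc P}=\mc G_{[u_{\mc P}]}$ and $\mc G_{\mc H}=\mc G_{[u_{\mc H}]}$.

The components are usually normalized by subtracting from each utility its mean over the player's own action. This does not change their interaction structures. The non-strategic component is then the corresponding mean of $u$, which depends on no new players. We therefore omit this step.

The choice $c\equiv1$, $\gamma\equiv1$ is the decomposition of \citet{CMOP}. The decompositions of \citet{APSV} have arbitrary $\gamma$ and $c(x,y)=\mu_i(y_i)\prod_j\mu_j(x_j)$ for $x\sim_i y$, where the $\mu_j$ are positive functions. Arbitrary conductances are standard in Hodge theory on graphs \citep{JLYY}.

We say that $(c,\gamma)$ are \emph{product weights} if every $\gamma_i$ is constant and
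\begin{equation}\label{eq:product}
c(x,y)=c_i(x_i,y_i)\prod_{j\ne i}\mu_j(x_j)\qquad(x\sim_i y,\ x\ne y)
\end{equation}
for some positive symmetric functions $c_i$ and positive functions $\mu_j$. Whenever the $\gamma_i$ are constant, replacing $u_i$ by $\gamma_iu_i$ reduces the problem to $\gamma\equiv1$ without changing any interaction structure.

\section{Decomposition of graphical games}

\subsection{The exact structure for product weights}

For $U\subseteq S\subseteq\mc V$, let
\[
\langle U,S\rangle=\{(i,T):\ i\in U\cap T,\ T\subseteq S,\ |T|\ge2\}.
\]
For $U,P,H\subseteq S$, let $[U,P,H]_S=(\langle U,S\rangle,\langle P,S\rangle,\langle H,S\rangle)$. Unions and inclusions of triples are taken entry by entry, and the empty union is allowed. The \emph{elementary triples} on a set $S$ with $|S|\ge2$ are:
\begin{itemize}
\item the \emph{team} $[S,S,\emptyset]_S$;
\item the \emph{conflicts} $[\{i,j\},\emptyset,\{i,j\}]_S$, for distinct $i,j\in S$;
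\item the \emph{pivots} $[U,S,(S\setminus U)\cup\{i\}]_S$, for $i\in U\subsetneq S$.
\end{itemize}

\begin{thm}\label{thm:main}
Fix any product weights. A triple equals $(\mc F(u),\mc F(u_{\mc P}),\mc F(u_{\mc H}))$ for some game $u$ if and only if it is a union of elementary triples. In particular, the set of such triples depends neither on the action sets nor on the choice of product weights.
\end{thm}

\begin{proof}
Assume $\gamma\equiv1$. By \eqref{eq:product}, $L_i=\bigl(\prod_j\mu_j(x_j)\bigr)\Lambda_i$, where $\Lambda_i$ acts on the $i$th variable by
\[
\Lambda_ig(a)=\mu_i(a)^{-1}\sum_{b\ne a}c_i(a,b)\bigl(g(a)-g(b)\bigr).
\]
This operator is self-adjoint and positive semidefinite on $\ell^2(\mu_i)$, and its kernel consists of the constants. Take the $\chi_{i,s}$ to be eigenfunctions of $\Lambda_i$.

Fix $m$ with support $S$, $|S|\ge2$. For $i\in S$, let $\lambda_i>0$ be the eigenvalue of $\chi_{i,m_i}$, and put $v_i=\hat u_i(m)$ and $p=\hat\phi(m)$. Equation \eqref{eq:poisson} gives
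\begin{equation}\label{eq:coeff}
\sum_{i\in S}\lambda_i(v_i-p)=0 .
\end{equation}
Let $U=\{i\in S:v_i\ne0\}$ and $H=\{i\in S:v_i\ne p\}$. Let $P=S$ if $p\ne0$, and $P=\emptyset$ otherwise. By Lemma~\ref{lem:basis}, the triple of $u$ is the union over $m$ of the triples $[U,P,H]_S$.

\emph{Necessity.} Equation \eqref{eq:coeff} rules out $|H|=1$. There are three cases.
\begin{itemize}
\item If $p=0$, then $U=H$, and $[U,P,H]_S$ is the union of the conflicts of the pairs in $H$.
\item If $p\ne0$ and $U=S$, it is the union of the team and the conflicts of the pairs in $H$.
\item If $p\ne0$ and $U\ne S$, then $v_j-p=-p$ for all $j\in S\setminus U$. Hence $S\setminus U\subseteq H$, and \eqref{eq:coeff} forces $U\cap H\ne\emptyset$. So $[U,P,H]_S$ is the union of the pivots with this $U$ and with $i\in U\cap H$.
\end{itemize}

\emph{Sufficiency.} Given $S$, choose $m$ with support $S$. Put $u_l=v_l\chi_m$ for $l\in S$ and $u_l=0$ otherwise. For the team, take all $v_l=1$, so that $p=1$. For a conflict, take $v_i=1/\lambda_i$, $v_j=-1/\lambda_j$ and the other $v_l$ zero, so that $p=0$. For a pivot, take
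\[
v_l=0\ \ (l\in S\setminus U),\qquad v_l=1\ \ (l\in U\setminus\{i\}),\qquad
v_i=1+\sum_{l\in S\setminus U}\lambda_l/\lambda_i ,
\]
so that $p=1$. In each case the game has the required triple.

It remains to realize unions. Given games $u^1,\dots,u^N$, every coefficient of $\sum_kt_ku^k$ and of its two components is a linear form in $t\in\R^N$. Choose $t$ outside the kernels of those finitely many forms that are not identically zero. A coefficient is then nonzero exactly when it is nonzero for some $u^k$. By Lemma~\ref{lem:basis}, the triple of $\sum_kt_ku^k$ is the union of the triples of the $u^k$.
\end{proof}

\begin{cor}\label{cor:bound}
Fix product weights and a splitting $\mc S$ of a graph $\mc G$. Every $\mc S$-separable game satisfies
\[
\mc F(u_{\mc P}),\,\mc F(u_{\mc H})\subseteq\bigcup_e\langle T_e,T_e\rangle,
\qquad
\mc G_{\mc P},\,\mc G_{\mc H}\subseteq\mc G^{\mc S}.
\]
All four inclusions are equalities outside a finite union of proper subspaces of the space of $\mc S$-separable games.
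\end{cor}

\begin{proof}
The first entry of every elementary triple on $S$ contains some $(i,S)$. If that entry lies in $\mc F(u)$, then $S$ lies in a group. This proves the inclusions. For $e=(i,q)$ with $|T_e|\ge2$, the game constructed above for the pivot $[\{i\},T_e,T_e]_{T_e}$ is $\mc S$-separable. So each of the conditions $\delta_{T_e}((u_{\mc P})_j)=0$ and $\delta_{T_e}((u_{\mc H})_j)=0$, $j\in T_e$, defines a proper subspace. Outside these subspaces, equality holds by Lemma~\ref{lem:basis}.
\end{proof}

For $c\equiv1$ and $\gamma\equiv1$, the inclusions are the results of \citet{ACFa,ACFb}. As in the second of those papers, separability of the components means that each group may enter the utilities of all its members.

Elementary triples involve sets of any size. For graphs, three players suffice. Table~\ref{tab:motifs} lists six triples of graphs, which we call \emph{motifs}. A \emph{copy} of a motif is obtained by assigning distinct players to its letters.

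\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
Motif & $\mc G_{[u]}$ & $\mc G_{\mc P}$ & $\mc G_{\mc H}$\\ \hline
1 & $i\lr j$ & $i\lr j$ & no link\\
2 & $i\lr j$ & no link & $i\lr j$\\
3 & $i\to j$ & $i\lr j$ & $i\lr j$\\
4 & $i\lr j,\ i\to k,\ j\to k$ & no link & $i\lr j,\ i\to k,\ j\to k$\\
5 & $i\to j,\ i\to k$ & triangle $ijk$ & triangle $ijk$\\
6 & $i\lr j,\ i\to k,\ j\to k$ & triangle $ijk$ & $i\lr k,\ i\to j,\ k\to j$
\end{tabular}
\caption{The six motifs.}\label{tab:motifs}
\end{table}

\begin{thm}\label{thm:motifs}
Fix any product weights. A triple of graphs on $\mc V$ equals $(\mc G_{[u]},\mc G_{\mc P},\mc G_{\mc H})$ for some game $u$ if and only if it is a union of copies of the six motifs. If $|\mc V|\ge3$, no motif can be omitted.
\end{thm}

\begin{proof}
The graph of $\langle U,S\rangle$ consists of all links with tail in $U$ and head in $S$. Motifs 1, 2 and 3 are the graphs of the team, the conflict and the pivot on two players. Motif 4 is a conflict on three players. Motifs 5 and 6 are the pivots on three players with $U=\{i\}$ and $U=\{i,j\}$. By Theorem~\ref{thm:main}, every union of copies occurs.

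Conversely, we show that the graphs of each elementary triple are a union of copies. For the team, use motif 1 on all pairs in $S$. For a conflict, use motif 2 if $|S|=2$, and otherwise motif 4 on $(i,j,k)$ for all $k\in S\setminus\{i,j\}$. For a pivot, put $J=U\setminus\{i\}$ and $K=S\setminus U\ne\emptyset$, and use
\begin{itemize}
\item motif 1 on all pairs in $U$;
\item motif 3 on $(i,k)$ for $k\in K$;
\item motif 5 on $(i,k,k')$ for distinct $k,k'\in K$;
\item motif 6 on $(i,j,k)$ for $j\in J$ and $k\in K$.
\end{itemize}
The first graphs of these copies give the clique on $U$ and all links from $U$ to $K$. The second graphs give the clique on $S$. The third graphs give the clique on $K\cup\{i\}$ and all links from $K\cup\{i\}$ to $J$. These are the three graphs of the pivot.

Finally, no motif is a union of copies of the others. Only motif 1 has an empty third graph, and only motif 3 has a single link in its first graph. Only motifs 2 and 4 have an empty second graph; motif 4 does not fit on two nodes, and copies of motif 2 give no one-way link. The only other motif that fits in motif 5 is motif 3, whose copies there do not join $j$ and $k$. The third graph of motif 6 has a one-way link, which among the others only motif 4 could supply. But the first and third graphs of motif 4 share four links, while those of motif 6 share two.
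\end{proof}

One can thus test a triple of graphs in $O(|\mc V|^3)$ steps, by checking that it is the union of the copies that it contains. The following restrictions are read off the table.

\begin{cor}\label{cor:relations}
For product weights and any game $u$:
\begin{enumerate}
\item[(a)] If $j$ and $k$ are linked in $\mc G_{\mc P}$ or $\mc G_{\mc H}$ but not in $\mc G_{[u]}^{\lr}$, then some $i$ has $i\to j$ and $i\to k$ in $\mc G_{[u]}$, and the whole triangle $ijk$ lies in both $\mc G_{\mc P}$ and $\mc G_{\mc H}$.
\item[(b)] If $\mc G_{[u]}$ has no two opposite links, then $\mc G_{\mc P}=\mc G_{\mc H}\supseteq\mc G_{[u]}^{\lr}$.
\item[(c)] If $\mc G_{[u]}^{\lr}$ has no triangle, then $\mc G_{\mc H}$ is undirected.
\end{enumerate}
\end{cor}

\begin{proof}
In (a) the link must come from motif 5. In (b) only motifs 3 and 5 can occur. In (c) motifs 4 and 6 cannot occur.
\end{proof}

For instance, take the path $j\lr i\lr k$, the triangle $ijk$, and the pair $j\lr k$. This triple respects the bound $\mc G^{\triangle}$, its second graph is undirected, and each of its graphs lies in the union of the other two. By (a), it is nevertheless not the triple of any game.

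\subsection{Locality forces product weights}

The hypothesis on the weights cannot be relaxed.

\begin{thm}\label{thm:rigid}
Let $|\mc V|\ge3$. For any weights $(c,\gamma)$, the following are equivalent.
\begin{enumerate}
\item[(a)] The weights are product weights.
\item[(b)] Every game satisfies $\mc G_{\mc P}\subseteq\mc G_{[u]}^{\triangle}$.
\item[(c)] Every game for which $\mc G_{[u]}$ has at most one link satisfies $\mc G_{\mc P}\subseteq\mc G_{[u]}^{\lr}$.
\end{enumerate}
In particular, a decomposition of \citet{APSV} satisfies (b) if and only if every $\gamma_i$ is constant.
\end{thm}

\begin{proof}
Corollary~\ref{cor:bound} shows that (a) implies (b), and (c) is a special case of (b). Assume (c). Since $u_{\mc H}=u-u_{\mc P}$, the games in (c) also satisfy $\mc G_{\mc H}\subseteq\mc G_{[u]}^{\lr}$. We use the following fact.
\begin{quote}
$(*)$ If $h$ is harmonic and $k$ has no out-neighbour in $\mc G_{[h]}$, then $h_k$ does not depend on $x_k$.
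\end{quote}
Indeed, $h_k$ is then a function $g(x_k)$ plus a function of $x_{-k}$. Multiply $\sum_iL_i(\gamma_ih_i)=0$ by $g(x_k)$ and sum over $x$. The terms with $i\ne k$ vanish by the symmetry of $L_i$. What remains is
\[
\tfrac12\sum_{x\sim_ky,\ x\ne y}c(x,y)\gamma_k(x_{-k})\bigl(g(x_k)-g(y_k)\bigr)^2=0,
\]
so $g$ is constant.

\emph{Step 1: the $\gamma_i$ are constant.} Let $u_i=g(x_i)$ with $g(a)\ne g(b)$, and let the other utilities vanish. By (c) and $(*)$, $u_{\mc H}$ is non-strategic. Hence $\phi$ does not depend on $x_j$ for $j\ne i$, and
\[
\gamma_i(x_{-i})\bigl(g(a)-g(b)\bigr)=\phi(a)-\phi(b).
\]
So $\gamma_i$ is constant, and we may assume $\gamma\equiv1$.

\emph{Step 2: parallel two-player slices have proportional conductances.} Fix $i\ne j$. A profile $z$ of the other players determines a slice $\mc A_i\times\mc A_j\times\{z\}$. Let $L_i^z$ and $L_j^z$ be the restrictions of $L_i$ and $L_j$ to it.

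Suppose that one of $u_i,u_j$ is a function of $(x_i,x_j)$ and all other utilities vanish. For $k\ne i,j$, (c) and $(*)$ show that $(u_{\mc H})_k=-\phi$ does not depend on $x_k$. By linearity, $\phi$ is still a function of $(x_i,x_j)$ when both $u_i$ and $u_j$ are such functions and the other utilities vanish. For these games \eqref{eq:poisson} reads
\[
(L_i^z+L_j^z)\phi=L_i^zu_i+L_j^zu_j\qquad\text{for every }z .
\]
If the right side vanishes for one $z$, then $\phi$ is constant, so it vanishes for every $z$.

Fix two slices $z,z'$. For $a\ne a'$ in $\mc A_i$ and $b\ne b'$ in $\mc A_j$, let
\[
\omega=(\one_a-\one_{a'})\otimes(\one_b-\one_{b'}),
\]
where $\one_a$ is the indicator function of $a$. The sum of $\omega$ along every line, in either direction, is zero. So we can solve $L_i^zu_i=\omega=-L_j^zu_j$, line by line. By the previous paragraph,
\[
\omega':=L_i^{z'}u_i=-L_j^{z'}u_j .
\]
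On the lines with $x_j\notin\{b,b'\}$ the function $u_i$ is constant, so $\omega'$ vanishes there. Using $u_j$, it also vanishes when $x_i\notin\{a,a'\}$. Moreover, all its line sums are zero. Therefore $\omega'=t\omega$, for a number $t$ determined by the unordered pairs $\{a,a'\}$ and $\{b,b'\}$.

On the line $x_j=b$, the function $u_i$ solves $L_i^zu_i=\one_a-\one_{a'}$, which determines it up to a constant and does not involve $b'$. So $t$ is unchanged when $b'$ is replaced by any other action different from $b$. In the same way, $t$ is unchanged when $a'$ is replaced. Such replacements connect all choices of the two pairs, so $t$ is the same for all of them. On each line, the solutions $u_i$ obtained as $a,a'$ vary span all functions modulo constants. Hence $L_i^{z'}=tL_i^z$, and similarly $L_j^{z'}=tL_j^z$. That is, all the conductances in slice $z'$ are $t$ times those in slice $z$.

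\emph{Step 3: factorization.} Fix a profile $o$, a player $k$ and an action $s\in\mc A_k$. For an edge inside $\{x:x_k=o_k\}$, consider the factor by which its conductance is multiplied when the $k$th entry of both endpoints is changed to $s$. Since $|\mc V|\ge3$, two such edges with a common endpoint lie in a common slice of two players other than $k$. By Step 2 they have the same factor. The graph on $\{x:x_k=o_k\}$ is connected, so the factor is a number $\mu_k(s)>0$ that does not depend on the edge. Now start from an edge joining $(a,o_{-i})$ and $(b,o_{-i})$, call its conductance $c_i(a,b)$, and change the entries $k\ne i$ one at a time. This gives \eqref{eq:product}.
\end{proof}

For typical conductances, the potential component retains no trace of the graph.

\begin{prop}\label{prop:generic}
Let $\gamma\equiv1$ and let $u$ be a game that is not potential. For Lebesgue-almost every $c$ we have $\delta_{\mc V}(\phi)>0$, and hence $\mc G_{\mc P}$ is complete.
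\end{prop}

\begin{proof}
The values of $\phi$ are rational functions of $c$. At $c\equiv1$, the game $h=u_{\mc H}$ has $h_i(x)\ne h_i(y)$ for some $x\sim_iy$. Differentiating \eqref{eq:poisson} at this point with respect to $c(x,y)$ gives
\[
L\dot\phi=\bigl(h_i(x)-h_i(y)\bigr)(\one_x-\one_y).
\]
The right side is a product of nonconstant functions, one of each variable, so $\delta_{\mc V}(L\dot\phi)>0$. At $c\equiv1$ the operator $L$ is diagonal in a product basis, and Lemma~\ref{lem:basis} gives $\delta_{\mc V}(\dot\phi)>0$. Thus some value of $\Delta_{\mc V}\phi$ is a nonconstant rational function of $c$, and it is nonzero almost everywhere.
\end{proof}

\subsection{Decay of hidden links for dependent weights}

In view of Theorem~\ref{thm:rigid}, for other weights one must ask how strong the new links are. We measure the link between $j$ and $k$ by $\delta_{jk}(\phi)$. For $\gamma\equiv1$, this is the largest change that a move of $k$ can cause in the gain from a move of $j$ in the potential component.

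Let $\pi$ be a positive probability distribution on $\mc X$, with conditional distributions $\pi_i(\cdot\mid x_{-i})$ and conditional expectations $E_if=\mathbb E_\pi[f\mid x_{-i}]$. Given numbers $w_i>0$, the \emph{weights induced by} $(\pi,w)$ are
\[
\gamma\equiv1,\qquad c(x,y)=w_i\,\pi(x)\,\pi_i(y_i\mid x_{-i})\quad(x\sim_iy).
\]
These conductances are symmetric, and \eqref{eq:poisson} becomes
\begin{equation}\label{eq:gibbs}
\sum_iw_i(I-E_i)\phi=\sum_iw_i(I-E_i)u_i .
\end{equation}
Thus $\phi$ minimizes $\sum_iw_i\,\mathbb E_\pi\operatorname{Var}(u_i-\phi\mid x_{-i})$. The classical decomposition corresponds to uniform $\pi$ and $w_i=|\mc A_i|$.

The Dobrushin matrix and the Dobrushin coefficient of $\pi$ are
\[
C_{ij}=\max_{x\sim_jy}\bigl\|\pi_i(\cdot\mid x_{-i})-\pi_i(\cdot\mid y_{-i})\bigr\|_{\rm TV},
\qquad \alpha=\max_j\sum_iC_{ij},
\]
where total variation is half the $\ell^1$ distance. Let $d$ be the distance, possibly infinite, in the graph that joins $i$ and $j$ when $C_{ij}+C_{ji}>0$. Given a splitting $\mc S$ of $\mc G$ and players $j\ne k$, put
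\[
\rho(j,k)=\min_e\max\{d(T_e,j),\,d(T_e,k)\}.
\]
Then $\rho(j,k)=0$ exactly when $j$ and $k$ are linked in $\mc G^{\mc S}$. If the graph defining $d$ lies in $\mc G^{\lr}$, and $j,k$ are at distance $\ell$ in $\mc G^{\lr}$, then $\rho(j,k)\ge\ell/2-1$.

\begin{thm}\label{thm:decay}
Consider the weights induced by $(\pi,w)$, and suppose that $\alpha<1$. Let $u$ be $\mc S$-separable as in \eqref{eq:sep}. Suppose that $\delta_l(f_e)\le M$ for all $l$ and $e$, and that each player lies in $T_e$ for at most $D$ indices $e$. Put $\kappa=\max_iw_i/\min_iw_i$. If $j\ne k$ are not linked in $\mc G^{\mc S}$, then
\[
\delta_{jk}\bigl((u_{\mc P})_j\bigr)=\delta_{jk}\bigl((u_{\mc H})_j\bigr)
\le 12\,\kappa DM\,\frac{\alpha^{\rho(j,k)}}{1-\alpha}.
\]
\end{thm}

\begin{proof}
Since $\delta_{jk}(u_j)=0$, both quantities equal $\delta_{jk}(\phi)$. We first derive the Dobrushin estimate. For $i\ne j$ and $x\sim_jy$,
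\begin{align*}
E_if(x)-E_if(y)={}&\sum_a\pi_i(a\mid x_{-i})\bigl(f(a,x_{-i})-f(a,y_{-i})\bigr)\\
&+\sum_a\bigl(\pi_i(a\mid x_{-i})-\pi_i(a\mid y_{-i})\bigr)f(a,y_{-i}).
\end{align*}
Hence
\begin{equation}\label{eq:dob}
\delta_j(E_if)\le\delta_j(f)+C_{ij}\delta_i(f)\quad(i\ne j),\qquad\delta_j(E_jf)=0 .
\end{equation}
Suppose that $\sum_iw_i(I-E_i)\psi=g$. Choose $x\sim_jy$ with $\psi(x)-\psi(y)=\delta_j(\psi)$. By \eqref{eq:dob},
\[
g(x)-g(y)=\sum_iw_i\bigl[\delta_j(\psi)-E_i\psi(x)+E_i\psi(y)\bigr]
\ge w_j\delta_j(\psi)-\sum_{i\ne j}w_i\delta_i(\psi)C_{ij}.
\]
The row vector $s=(w_j\delta_j(\psi))_j$ thus satisfies $s\le(\delta_j(g))_j+sC$. The column sums of $C^t$ are at most $\alpha^t$, so iteration gives
\begin{equation}\label{eq:green}
w_j\delta_j(\psi)\le\sum_l\delta_l(g)Z_{lj},\qquad Z=\sum_{t\ge0}C^t .
\end{equation}

For $e=(i,q)$, let $\phi_e$ be the solution of \eqref{eq:gibbs} with right side $g_e=w_i(I-E_i)f_e$. Then $\phi=\sum_e\phi_e$. By \eqref{eq:dob},
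\[
\delta_l(g_e)\le w_iM\bigl(2\cdot\one[l\in T_e]+C_{il}\bigr).
\]
Since $CZ\le Z$ entrywise and $i\in T_e$, \eqref{eq:green} yields $\delta_j(\phi_e)\le3\kappa M\sum_{l\in T_e}Z_{lj}$.

Write $\rho=\rho(j,k)$. As $(C^t)_{lj}=0$ for $t<d(l,j)$,
\[
\sum_{e:\,d(T_e,j)\ge\rho}\delta_j(\phi_e)
\le3\kappa DM\sum_{l:\,d(l,j)\ge\rho}Z_{lj}
\le3\kappa DM\,\frac{\alpha^\rho}{1-\alpha},
\]
with $\alpha^\infty=0$. The same bound holds with $k$ in place of $j$. By the definition of $\rho$, every $e$ occurs in at least one of these two sums. The result follows from $\delta_{jk}(\phi_e)\le2\min\{\delta_j(\phi_e),\delta_k(\phi_e)\}$.
\end{proof}

For a product distribution $\alpha=0$, and we recover $\mc G_{\mc P},\mc G_{\mc H}\subseteq\mc G^{\mc S}$. The next result shows that the threshold one cannot be raised. Its proof uses the observation of \citet{Gla} that the dynamics of an Ising chain preserves linear functions.

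\begin{prop}\label{prop:sharp}
For every $\varepsilon>0$ there is $\eta>0$ with the following property. For every sufficiently large integer $r$, there are a binary-action game with a single link, induced weights with $\alpha\le1+2\varepsilon$, and players $j,k$, such that $\kappa=1$, $D=M=2$, $\rho(j,k)=r$ and $\delta_{jk}(\phi)\ge\eta$.
\end{prop}

\begin{proof}
\emph{The distribution.} On spins $x_{-r},\dots,x_r\in\{\pm1\}$ let
\[
\pi^B(x)\propto\exp\Bigl(\sum_{l=-r}^{r-1}\beta_lx_lx_{l+1}\Bigr),\qquad
\beta_l=B-\tfrac\varepsilon2\bigl(l+\tfrac12\bigr)^2,
\]
with $B$ so large that these $\beta_l$ are positive. Put $\beta_{-r-1}=\beta_r=0$. Then $E_lx_l=\tanh(\beta_{l-1}x_{l-1}+\beta_lx_{l+1})=(C^Bx)_l$, where the only nonzero entries of $C^B$ are
\[
C^B_{l,l\mp1}=\tfrac12\bigl[\tanh(\beta_{l-1}+\beta_l)\pm\tanh(\beta_{l-1}-\beta_l)\bigr].
\]
These entries are nonnegative, so $C^B$ is the Dobrushin matrix of $\pi^B$. Its row sums are less than one. As $B\to\infty$, it tends to the stochastic matrix $C^\infty$ with
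\[
C^\infty_{l,l\mp1}=\tfrac12\bigl(1\pm\tanh(\varepsilon l)\bigr)\quad(|l|<r),\qquad
C^\infty_{r,r-1}=C^\infty_{-r,-r+1}=1 .
\]
For $|l|\le r-2$, column $l$ of $C^\infty$ sums to
\[
1+\tfrac12\bigl[\tanh(\varepsilon(l+1))-\tanh(\varepsilon(l-1))\bigr]\le1+\varepsilon .
\]
For $|l|=r-1$ the sum is $1+\frac12[1-\tanh(\varepsilon(r-2))]$, which is at most $1+\varepsilon$ for large $r$. For $|l|=r$ it is at most one. Fix such an $r$. For all large $B$, the column sums of $C^B$ are then at most $1+2\varepsilon$.

The matrix $C^\infty$ is the random walk on the path with weights $\theta_l=e^{-\varepsilon(l+1/2)^2}$ between $l$ and $l+1$. Its stationary probability at $0$ is
\[
\nu_0=\frac{\theta_0}{\sum_{l=-r}^{r-1}\theta_l}\ \ge\ \nu_*:=\frac{\theta_0}{\sum_{l\in\mathbb Z}\theta_l}>0,
\]
and $\nu_*$ does not depend on $r$.

\emph{The game.} Take two such chains of players, with actions $x_l$ and $y_l$. Let $\pi(x,y)=\pi^B(x)\pi^{B'}(y)$ and $w\equiv1$. Player $r$ of the first chain has utility $x_ry_r$, and all other utilities vanish. Give each player one group, her closed neighbourhood. Let $j$ and $k$ be the centres of the two chains. Then $D=M=2$ and $\rho(j,k)=r$.

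For $B\le\infty$, let $p^B(t)$ be row $r$ of $\exp(-t(I-C^B))$. It is a subprobability vector and satisfies $\dot p^B=-p^B(I-C^B)$, so $|\dot p^B_0|\le1$. For finite $B$ it decays exponentially. The function
\[
F_t(x,y)=-\bigl(\dot p^B(t)\cdot x\bigr)\bigl(p^{B'}(t)\cdot y\bigr)
\]
satisfies $\sum_i(I-E_i)F_t=-\partial_tF_t$, where the sum is over both chains. Also $F_0=(x_r-(C^Bx)_r)\,y_r$ is the right side of \eqref{eq:gibbs}. Hence $\phi=\int_0^\infty F_t\,dt$. Reading off the coefficient of $x_0y_0$, we get
\[
\delta_{jk}(\phi)=4\,\Bigl|\int_0^\infty\dot p_0^B(t)\,p_0^{B'}(t)\,dt\Bigr| .
\]
First let $B\to\infty$, with dominating function $p_0^{B'}$. Then let $B'\to\infty$, with dominating function $|\dot p_0^\infty|$. The latter is integrable, because a finite irreducible continuous-time chain converges exponentially fast. Since $p_0^\infty(0)=0$, the iterated limit is
\[
4\int_0^\infty\dot p_0^\infty(t)\,p_0^\infty(t)\,dt=2\nu_0^2 .
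\]
Choosing $B'$ large and then $B$ large proves the claim with $\eta=\nu_*^2$.
\end{proof}

\subsection{Example}

\citet{ACFa} compute the components of a game on a particular network of eight players. We can treat the same game on any undirected graph $\mc G$, again with the classical weights. Actions are $0$ and $1$. Each player $i\ne1$ earns the number of neighbours whose action equals hers. Player $1$ has degree $g\ge2$ and plays a public good game with cost $\xi$. With $\sigma_j=1-2x_j$ and $T=\{1\}\cup\mc N_1$, the utilities are
\[
u_1=1-\xi x_1-2^{-(g+1)}\prod_{j\in T}(1+\sigma_j),\qquad
u_i=\tfrac12\sum_{j\in\mc N_i}(1+\sigma_i\sigma_j)\quad(i\ne1).
\]
The monomials in $\sigma$ form the product eigenbasis, and the $\lambda_i$ in \eqref{eq:coeff} are all equal. Only $u_1$ contains the monomial $\prod_{j\in T}\sigma_j$, which therefore contributes the pivot $[\{1\},T,T]_T$. Each pair of adjacent players other than $1$ contributes a team. All remaining contributions lie within $T$. Thus $\mc G_{\mc H}$ is exactly the clique on $T$, and $\mc G_{\mc P}$ is exactly the union of that clique with $\mc G$.

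In particular, the game is not potential. By Proposition~\ref{prop:generic}, for $\gamma\equiv1$ and almost every choice of conductances its graph $\mc G_{\mc P}$ is complete. For weights induced by a distribution with $\alpha<1$, Theorem~\ref{thm:decay} bounds the strength of every link outside $\mc G$ and the clique on $T$.

\section{Conclusion}

For product weights, we have determined all possible interaction structures of a finite game and its two components, and reduced the answer for graphs to six motifs. With at least three players, these weights are exactly the ones that keep hidden links within neighbourhoods for all games. For weights induced by a distribution, locality persists as exponential decay when $\alpha<1$, and no larger threshold works.

We have not determined whether a slower uniform decay holds at $\alpha=1$. It also remains open which weights respect the bound $\mc G^{\mc S}$ when it is required only for one given graph and splitting.

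\end{document}
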